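# Learning VC classes from Θ(d) strongly mixing trajectories with an application to Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the number of independent trajectories needed to learn a class of VC dimension $d$ from strongly mixing ($\alpha$-mixing) data. At every mixing rate and for every accuracy, $d+1$ sufficiently long trajectories are enough: the largest of their empirical errors is a uniform upper bound for the risk, and its minimizer is an agnostic PAC learner. With fewer than $\lfloor d/2\rfloor$ trajectories, there is a class on which no learner can guarantee to beat random guessing, however long the trajectories and however fast the mixing. With a constant multiple of $d$ trajectories and polynomial mixing of order four, a median rule attains the minimax rate without logarithmic factors. In contrast, the worst-case excess risk of pooled empirical risk minimization does not vanish for any fixed number of trajectories. For Markov chains, the same threshold decides whether the sample complexity must depend on the number of states.

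## 1. Introduction

For independent data, a class of classifiers is learnable exactly when its VC dimension is finite. Vidyasagar (1997) identified the extension of this theory to dependent inputs as a major open problem. The extension is well understood under $\beta$-mixing, where separated observations can be coupled with independent ones. Strong mixing is a weaker and more classical assumption, and on large state spaces it provides no such coupling. It controls the empirical error of each fixed classifier, but not that of a classifier chosen from the data. In this paper, we show that a fixed number of independent repetitions of the process restores the VC theory, and that this number must be linear in the VC dimension.

### 1.1 Learning from $K$ trajectories

The learner observes $K$ independent trajectories of length $n$, such as repeated runs of an experiment. All observations have the same unknown marginal distribution. We regard each trajectory as a *fold*, and call the empirical error of a classifier on it a *fold error*. Pooled empirical risk minimization (ERM) minimizes the average fold error. The *worst-fold minimizer* minimizes the largest fold error.

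Treating each trajectory as a single observation gives excess risk $O(\sqrt{d/K})$, which does not improve with $n$. We ask whether arbitrary accuracy can be reached with $K$ fixed, and if so, how large $K$ must be.

### 1.2 Relevant literature

Uniform laws and generalization bounds under $\beta$-mixing are given by Nobel and Dembo (1993), Yu (1994), Karandikar and Vidyasagar (2002), and Mohri and Rostamizadeh (2009). Shalizi and Kontorovich (2013) suggest that similar guarantees should hold under many weak dependence conditions. Dagan et al. (2019) prove learnability of VC classes under Dobrushin's condition, which again controls conditional laws in total variation.

Results under strong mixing use more than the VC dimension. Vidyasagar (2005) assumes a known marginal distribution, Steinwart and Christmann (2009) use covers in the supremum norm, and Andrews and Pollard (1994) use bracketing numbers. The last are not bounded in terms of the VC dimension, as projective planes show (Alon, Haussler and Welzl, 1987). Adams and Nobel (2010) prove uniform convergence for countable VC classes under every stationary ergodic process, but give no sample size.

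Two other lines of work are close to ours. Tu, Frostig and Soltanolkotabi (2024) show that linear regression attains i.i.d. rates, under a small-ball condition, once the number of trajectories is of the order of the dimension. Lugosi and Mendelson (2019) and Depersin (2020) analyze medians of independent block averages uniformly over a class. Depersin's method needs a number of blocks proportional to the VC dimension of the thresholded block averages. For trajectories, the general bound on that dimension is $O(d\log n)$, so a direct application needs $K$ to grow with $n$. Minimizing the worst group error is also familiar from the analysis of heterogeneous populations (Meinshausen and Bühlmann, 2015; Sagawa et al., 2020). Here it is useful even though all groups have the same marginal distribution.

### 1.3 Contribution

Let $K^*(d,a)$ be the least number of trajectories from which every class of VC dimension at most $d$ is learnable at mixing rate $a$. We prove that, for every positive rate tending to zero,
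$$\lfloor d/2\rfloor\;\le\;K^*(d,a)\;\le\;d+1. \tag{1.1}$$
The upper bound is attained by the worst-fold minimizer, which has no tuning parameters. The lower bound holds for all learners and for noiseless labels. For the worst-fold minimizer itself, we show that $d+1$ is sharp up to an additive constant. When $K$ exceeds a constant multiple of $d$, we also find the minimax excess risk up to absolute constants. It is $\sqrt{d\tau/(Kn)}$, where $\tau$ is the time scale of mixing.

Section 2 sets out the model. Sections 3 and 4 contain the upper and lower bounds, and section 5 treats Markov chains. All proofs are in Appendix A.

## 2. Definitions and assumptions

**Definition 2.1 (Errors and mixing coefficients).**

1. The data are $Z_{j,i}=(X_{j,i},Y_{j,i})\in\mathcal X\times\{0,1\}$, for $j\le K$ and $i\le n$.
2. For a classifier $h$ and a distribution $P$, the *risk* and the $j$th *fold error* are
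$$\mathcal R(h)=P(h(X)\ne Y),\qquad \mathcal R_j(h)=\frac1n\sum_{i=1}^n\mathbf 1\{h(X_{j,i})\ne Y_{j,i}\}.$$
3. The *excess risk* over a class $\mathcal H$ is $\mathcal E(h)=\mathcal R(h)-\inf_{g\in\mathcal H}\mathcal R(g)$.
4. For two $\sigma$-fields, $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\Pr(A\cap B)-\Pr(A)\Pr(B)|$. The *mixing coefficients* of a sequence $(Z_i)$ are
$$\alpha(k)=\sup_t\,\alpha\big(\sigma(Z_i:i\le t),\,\sigma(Z_i:i\ge t+k)\big).$$
5. A *mixing rate* is a positive nonincreasing sequence $a(k)\to0$.

### 2.1 Main assumptions

**A1.** $\mathcal H$ is a countable class of measurable classifiers with VC dimension at most $d$, where $d\ge1$.

**A2.** The $K$ trajectories are independent, and every $Z_{j,i}$ has distribution $P$.

**A3.** Each trajectory satisfies $\alpha(k)\le a(k)$ for all $k\ge1$.

Countability in **A1** serves only to avoid measurability questions, and ties are broken by a fixed enumeration. **A2** does not require stationarity, and the trajectories may have different joint laws. The lower bounds in sections 4 and 5 nevertheless use copies of one stationary Markov chain.

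**Definition 2.2 (Learnability).** $\mathcal H$ is *learnable from $K$ trajectories at rate $a$* if, for all $\epsilon,\delta>0$, there are a length $n$ and a learner $\hat h$ such that $\Pr(\mathcal E(\hat h)>\epsilon)\le\delta$ for every data distribution satisfying **A2** and **A3**. The learner may be randomized, and its output need not belong to $\mathcal H$.

## 3. Upper bounds for the risk with strongly mixing data

We first bound the probability that a single classifier is misleading on several folds at once. This step uses no mixing.

**Lemma 3.1.** *Let $S_1,\dots,S_k$ be independent. Let $(E_f)$ be a countable family of measurable sets with $\Pr(S_j\in E_f)\le p$ for all $j$ and $f$. Let $M\ge1$ be an integer, and suppose the family induces at most $\Gamma$ membership patterns on any $kM$ points. Then*
$$\Pr(\exists f:\ S_1,\dots,S_k\in E_f)\le\Gamma\,(p+1/M)^k.$$

For a VC class, $\Gamma$ grows like $M^d$. With $M\approx1/p$, the bound is proportional to $p^{k-d}$, so it becomes useful as soon as $k>d$.

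**Theorem 3.1 (Worst-fold upper bound).** *Assume **A1**–**A3** and $K\ge d+1$. Let $\epsilon\in(0,1)$, let $N,b$ be positive integers with $Nb\le n$, and put $p=e^{-2N\epsilon^2}+2Na(b)$. With probability at least $1-(11N/\epsilon)^{d+1}p$,*
$$\mathcal R(h)\le\max_{j\le K}\mathcal R_j(h)+2\epsilon\qquad\text{for all }h\in\mathcal H. \tag{3.1}$$
*The worst-fold minimizer $\hat h$ satisfies*
$$\Pr(\mathcal E(\hat h)>4\epsilon)\le\big[(11N/\epsilon)^{d+1}+K/\epsilon\big]\,p. \tag{3.2}$$

The right-hand side of eq. (3.2) can be made arbitrarily small by choosing first $N$ and then $b$. This proves the upper bound in eq. (1.1). Since i.i.d. data satisfy **A3**, it follows that a countable class is learnable from some fixed number of strongly mixing trajectories if and only if its VC dimension is finite.

The integers $N$ and $b$ appear only in the analysis, so the learner need not know the mixing rate. For $a(k)=e^{-k/\tau}$ and $K=d+1$, a length of order $\tau d^2/\epsilon^2$ suffices, up to logarithms. When the labels come from a member of $\mathcal H$, the theorem applies to every learner that returns a member of $\mathcal H$ with no training errors.

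With a constant factor more trajectories, we obtain the optimal rate. Fix positive integers $\tau$ and $G\le K$, and keep the observations at times $1,1+\tau,1+2\tau,\dots$. Form $G$ disjoint folds, each consisting of $\lfloor K/G\rfloor$ of the thinned trajectories. Let $\mathcal R_{\rm med}(h)$ be a median of the $G$ fold errors.

**Theorem 3.2 (Optimal rate).** *Assume **A1**–**A3** with $a(k)=(\tau/k)^4$, and let $576d\le G\le K$. With probability at least $1-e^{-G}$,*
$$\sup_{h\in\mathcal H}|\mathcal R_{\rm med}(h)-\mathcal R(h)|\le C\sqrt{\frac{G\tau}{Kn}}, \tag{3.3}$$
*where $C$ is an absolute constant. On this event, the excess risk of the minimizer of $\mathcal R_{\rm med}$ is at most twice the right-hand side.*

Taking $G=576d$ gives excess risk $O(\sqrt{d\tau/(Kn)})$. For $n\ge\tau$, this order cannot be improved for any class of VC dimension $d$. To see why, repeat each term of an i.i.d. sequence $\tau$ times. The resulting trajectories satisfy **A3** and contain only $K\lceil n/\tau\rceil\le2Kn/\tau$ independent examples. From $m\ge d$ independent examples, every learner has excess risk $\Omega(\sqrt{d/m})$ with constant probability for some $P$ (Anthony and Bartlett, 1999, Theorem 5.2).

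## 4. Lower bounds for the number of trajectories

Our first lower bound applies to all learners.

**Theorem 4.1 (Too few trajectories).** *For every $K\ge1$, there is a countable class $\mathcal H$ of VC dimension at most $2K+2$ with the following property. For every mixing rate $a$, length $n$, $\eta>0$ and learner $\hat h$, there are a stationary finite-state Markov chain satisfying **A3** and a target $h\in\mathcal H$ such that, given $K$ independent trajectories labelled by $h$,*
$$\mathbb E\,\mathcal R(\hat h)\ge\tfrac12-\eta.$$

Taking $K=\lfloor d/2\rfloor-1$ proves the lower bound in eq. (1.1), which is trivial for $d\le3$. The rate $a$ may decay as fast as we like, so faster mixing cannot compensate for missing trajectories.

Above the threshold, the way in which the folds are combined still matters.

**Theorem 4.2 (Pooling fails).** *Let $d\ge3$, $K\ge1$, $n\ge2$ and $s=\min\{K,\lfloor(d-1)/2\rfloor\}$. For every mixing rate, there are a finite class and a stationary Markov chain satisfying **A1**–**A3** on which every pooled ERM has expected excess risk at least $s/(5K)$.*

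Thus pooled ERM needs $\Omega(d/\epsilon)$ trajectories to guarantee a small excess risk $\epsilon$, whatever their length, while the worst-fold minimizer needs $d+1$. The latter number is nearly the best possible for that rule.

**Theorem 4.3 (Sharpness for the worst-fold minimizer).** *For every $K\ge1$ and all sufficiently large $n$, there are a finite class of VC dimension at most $K+7$ and a stationary reversible Markov chain with $\alpha(k)\le(3/4)^k$ on which the worst-fold minimizer has expected excess risk at least $1/(10K)$.*

No guarantee that depends only on $d$ and $a$ can therefore hold for this rule when $K\le d-7$. The construction behind Theorem 4.2 spends two units of VC dimension on each overfitted trajectory. Theorem 4.3 reduces the cost to one, by letting the location of each trajectory determine the scale at which later trajectories are fitted.

## 5. Application to Markov chains

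Suppose each trajectory is a stationary Markov chain whose transition operator has norm at most $1-\gamma$ on the mean-zero functions in $L^2(P)$. We say that the chain has *gap* $\gamma$. Concentration for a fixed function depends only on $\gamma$ (Fan, Jiang and Sun, 2021). VC bounds obtained through the mixing time also involve the logarithm of the number of states, as in Gamarnik (2003) for uniform stationary distributions.

Such a chain has $\alpha(k)\le(1-\gamma)^k\le(\tau/k)^4$ with $\tau=\lceil2/\gamma\rceil$. For $K\ge576d$, Theorem 3.2 therefore gives excess risk $\epsilon$ once $Kn\ge C'd/(\gamma\epsilon^2)$, on any state space. Theorem 3.1 removes the dependence on the state space already at $K=d+1$. With fewer than $\lfloor d/2\rfloor$ trajectories, that dependence is unavoidable.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for every $K\ge1$, $\eta>0$ and $\gamma\in(0,1/4]$. For infinitely many $m$, there is a finite class of VC dimension at most $2K+2$ on which every learner using $K$ trajectories of length $n\le c\gamma^{-1}\log m$ has expected risk at least $1/2-\eta$, for some target in the class and some reversible chain with gap $\gamma$. The stationary distribution is uniform on an unknown set of $m$ states.*

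## 6. Conclusion

Finite VC dimension characterizes learnability from a fixed number of independent strongly mixing trajectories. The number required in the worst case is linear in the dimension, at every mixing rate. A constant multiple of that number gives the minimax rate.

Two limitations remain. First, the bounds in eq. (1.1) differ by a factor of about two. Theorem 4.3 closes this gap for the worst-fold minimizer, but we have not determined the leading constant for arbitrary learners. Second, the guarantees are statistical. We do not address the cost of computing the minimizers, and the constants in Theorem 3.2 are far from practical.

## Appendix A. Mathematical proofs

Besides the Hoeffding, Chernoff and Bernstein inequalities, we use the following standard facts.

**F1 (Sauer's lemma).** The loss functions of $\mathcal H$ induce at most $(em/d)^d$ patterns on $m\ge d$ points.

**F2 (Haussler, 1995).** For $0<\eta\le1$, the loss class contains an $\eta$-cover in $L^1(P)$ of size at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$.

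**F3.** If $|U|,|W|\le1$, then $|\mathrm{cov}(U,W)|\le4\alpha(\sigma(U),\sigma(W))$. A stationary Markov chain whose operator has norm $\lambda$ on mean-zero functions has $\alpha(k)\le\lambda^k$.

**F4 (Lubotzky, Phillips and Sarnak, 1988).** There are arbitrarily large 6-regular graphs, with vertex set $V$, that have girth at least $\frac23\log_5|V|$ and whose simple random walk has norm at most $2\sqrt5/6<3/4$ on mean-zero functions. A ball of radius $\rho$ in such a graph has at most $2\cdot5^\rho$ vertices.

**Proof of Lemma 3.1.** The proof is a double count over a large ghost sample, in the tradition of Devroye (1982) and Clarkson and Shor (1989). Let $\delta$ be the probability to be bounded. Draw mutually independent copies $S_{j,1},\dots,S_{j,M}$ of each $S_j$.

Call $i\in[M]^k$ *covered* if some $E_f$ contains $S_{1,i_1},\dots,S_{k,i_k}$. For covered $i$, let $f_i$ be the first such $f$, and define the box
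$$Q_i=\prod_{j=1}^k\{m:S_{j,m}\in E_{f_i}\}.$$
We have $i\in Q_i$, and there are at most $\Gamma$ different boxes. Grouping indices by their box gives
$$\sum_{i\text{ covered}}\frac1{|Q_i|}\le\Gamma.$$
Condition on $S_{1,i_1},\dots,S_{k,i_k}$. They determine whether $i$ is covered and, if so, determine $f_i$. The other copies are independent of them, so the conditional mean of $|Q_i|$ is at most $(1+Mp)^k$. Taking expectations and using Jensen's inequality yields $M^k\delta(1+Mp)^{-k}\le\Gamma$. ∎

**Lemma A.1.** *Suppose each of $W_1,\dots,W_m$ takes at most $r$ values, and $\alpha(\sigma(W_1,\dots,W_{i-1}),\sigma(W_i))\le\zeta$ for all $i$. Then their joint law is within total variation distance $mr\zeta$ of the product of the marginals.*

*Proof.* For each value $w$,
$$\mathbb E\,|\Pr(W_i=w\mid W_1,\dots,W_{i-1})-\Pr(W_i=w)|\le2\zeta.$$
Making $W_i$ independent of its predecessors thus changes the law of $(W_1,\dots,W_i)$ by at most $r\zeta$. Sum over $i$. ∎

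**Proof of Theorem 3.1.** We may assume $p\le1$. Put $k=d+1$. For a residue $u$ modulo $n$, let $\mathcal R_j^u(h)$ be the average loss on trajectory $j$ at the times $u,u+b,\dots,u+(N-1)b$, taken modulo $n$. Any two of these times differ by at least $b$. By Lemma A.1 and Hoeffding's inequality, each of the events
$$\mathcal R_j^u(h)<\mathcal R(h)-\epsilon,\qquad \mathcal R_j^u(h)>\mathcal R(h)+\epsilon \tag{A.1}$$
has probability at most $p$.

Fix $u_1,\dots,u_k$. Apply Lemma 3.1 to the corresponding $N$-tuples from the first $k$ trajectories, with $E_h$ the set of tuples whose average loss is below $\mathcal R(h)-\epsilon$. Membership is determined by the losses of $h$ and an integer threshold in $\{0,\dots,N\}$. By F1, we may take $\Gamma=(N+1)(ekMN/d)^d$. Choose $M=\lceil1/p\rceil\le2/p$. Since $(k/d)^d\le e$,
$$\Pr\big(\exists h\ \forall j\le k:\ \mathcal R_j^{u_j}(h)<\mathcal R(h)-\epsilon\big)\le2e(N+1)(4eN)^dp\le(11N)^{k}p. \tag{A.2}$$

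Now let the $u_j$ be uniform, independent of each other and of the data. Eq. (A.2) still holds, and the conditional mean of $\mathcal R_j^{u_j}(h)$ given the data is $\mathcal R_j(h)$. Suppose eq. (3.1) fails, and let $h$ be the first violating classifier. By Markov's inequality,
$$\Pr\big(\mathcal R_j^{u_j}(h)\ge\mathcal R(h)-\epsilon\mid\text{data}\big)\le\frac{\mathcal R(h)-2\epsilon}{\mathcal R(h)-\epsilon}\le1-\epsilon.$$
The event in eq. (A.2) then has conditional probability at least $\epsilon^k$. This proves the first claim.

For a fixed $g\in\mathcal H$, apply the same Markov argument to one minus the loss, using the second event in eq. (A.1). It gives $\Pr(\mathcal R_j(g)>\mathcal R(g)+2\epsilon)\le p/\epsilon$. Outside these $K$ events and the failure of eq. (3.1),
$$\mathcal R(\hat h)\le\max_j\mathcal R_j(\hat h)+2\epsilon\le\max_j\mathcal R_j(g)+2\epsilon\le\mathcal R(g)+4\epsilon.$$
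Letting $\mathcal R(g)$ decrease to its infimum proves eq. (3.2). ∎

**Lemma A.2.** *Let $Z_1,\dots,Z_m$ have marginal $P$ and $\alpha(k)\le k^{-4}$. Let $g$ take values in $\{-1,0,1\}$, with $P(g\ne0)\le\eta$. Put $D(g)=m^{-1/2}\sum_i(g(Z_i)-Pg)$. For $u>0$,*
$$\Pr(|D(g)|>u)\le4\exp\Big(-\frac{u^2}{64(\sqrt\eta+um^{-1/6})}\Big)+6m^{-1/3}.$$

*Proof.* Split the sequence into consecutive blocks of length $b=\lceil m^{1/3}\rceil$, the last possibly shorter. By F3, the covariance at lag $k$ has absolute value at most $\min(\eta,4k^{-4})\le2\sqrt\eta\,k^{-2}$. The variance of a block sum is therefore at most $8\sqrt\eta$ times the block's length.

There are at most $2m/b$ blocks, and each block sum takes at most $3b$ values. Apply Lemma A.1 separately to the odd and the even blocks. The total cost of independence is at most $6mb^{-4}\le6m^{-1/3}$. Each of the two resulting sums has variance at most $8m\sqrt\eta$ and centered terms bounded by $4m^{1/3}$. Bernstein's inequality at level $u\sqrt m/2$ gives the claim. ∎

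**Proof of Theorem 3.2.** Concatenate the thinned trajectories within each fold. This gives $G$ independent sequences of length $m\ge Kn/(2G\tau)$. Each has $\alpha(k)\le k^{-4}$, because at most one trajectory has observations on both sides of any gap, and we may condition on the others. We may assume that $m$ exceeds a large absolute constant $m_0$, since otherwise eq. (3.3) is trivial for large $C$. Write $D_j$ for the quantity $D$ of Lemma A.2 on fold $j$.

Let $L\ge1$ be the largest integer with $512\cdot4^L\le\frac13\log m$. For a loss function $f$ and $1\le l\le L$, let $\pi_lf$ be its nearest element in a $256^{-l}$-cover given by F2. Put $\pi_0f=0$. Then
$$f=\sum_{l=0}^Lg_l(f),\qquad g_l(f)=\pi_{l+1}f-\pi_lf\ \ (l<L),\qquad g_L(f)=f-\pi_Lf,$$
and $P(g_l(f)\ne0)\le2\cdot256^{-l}$.

Call fold $j$ *bad for $f$ at level $l$* if $|D_j(g_l(f))|>256\cdot2^{-l}$. For $m\ge m_0$ we have $512\cdot8^L\le m^{1/6}$. Lemma A.2 then bounds the probability of this event by
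$$4e^{-512\cdot4^l}+6m^{-1/3}\le10e^{-512\cdot4^l}. \tag{A.3}$$

*1. Levels $l<L$.* There are at most $e^{19(l+1)d}$ different functions $g_l(f)$, and the bound in eq. (A.3) is at most $e^{-256\cdot4^l}$. The probability that some $f$ has at least $2^{-l}G/8$ bad folds at level $l$ is at most
$$e^{19(l+1)d}\,2^G\,e^{-32\cdot2^lG}\le e^{-12\cdot2^lG}.$$
These probabilities sum to at most $e^{-G}/2$. Outside these events, each $f$ has fewer than $G/4$ folds that are bad at some level below $L$.

*2. Level $L$.* By the choice of $L$, the bound in eq. (A.3) is at most $10m^{-1/12}$. Apply Lemma 3.1 to any $k=\lceil G/4\rceil$ folds, with $M=m$. Whether a fold is bad is determined by the values of $f$ and $\pi_Lf$ on it, and by an interval of integers in $[-m,m]$. Hence
$$\Gamma\le16m^2(ekm^2/d)^{2d}\le16e^{2k}m^{k/24},$$
where we used $(ek/d)^d\le e^k$ and $4d+2\le k/24$. There are at most $2^G\le16^k$ choices of folds. The probability that some $f$ has $k$ bad folds at level $L$ is therefore at most
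$$16\,\big(176e^2m^{-1/24}\big)^k\le e^{-G}/2$$
for $m\ge m_0$.

With probability at least $1-e^{-G}$, every $f$ thus has more than $G/2$ folds that are bad at no level. On those folds, $|D_j(f)|\le512$. Every median of the fold errors is then within $512/\sqrt m$ of the risk. ∎

For the lower bounds, we work with a family of subsets of a finite set $V$, called *patches*. The family has the *betweenness property* if, among any three distinct points of a patch, one belongs to every patch containing the other two. Two sets are *separated* if no patch meets both.

Take $K$ independent stationary trajectories of length $n$ from a chain on $V$, and an independent test state $v_0$ from its stationary distribution. Let $\theta$ be the probability that there are patches $B_1,\dots,B_K$ such that $B_j$ contains trajectory $j$ and the sets $B_1,\dots,B_K,\{v_0\}$ are pairwise separated.

**Lemma A.3.** *If the patches have the betweenness property, there is a finite class of VC dimension at most $2K+2$ on which every learner has expected risk at least $\theta/2$, for some injective relabelling of the chain and some target in the class.*

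*Proof.* We use cosets to make different targets indistinguishable, a device also used for multiclass learning by Brukhim et al. (2022). Let $\mathcal T$ be the set of tuples $e=(B_1,\dots,B_K,x)$ whose parts $B_1,\dots,B_K,\{x\}$ are pairwise separated, where the $B_j$ are patches. Write $x_e=x$, and let $C_e$ be the union of the parts. The parts are disjoint, by separation. For $w\in\{0,1\}^{\mathcal T}$ and $v\in V$, define
$$\iota_w(v)=\big(v,(w_e)_{e:\,v\notin C_e}\big),\qquad h_w(\iota_w(v))=\sum_{e:\,x_e=v}w_e\pmod 2.$$
The domain consists of all the points $\iota_w(v)$, and $h_w=0$ outside $\iota_w(V)$. For target $h_w$, relabel the chain by $\iota_w$.

*1. Risk.* Draw $w$ uniformly, and condition on the underlying trajectories and on $v_0$. With probability $\theta$, there is a tuple $e$ with $x_e=v_0$ whose patches contain the trajectories. The bit $w_e$ appears in none of the training inputs or the test input, because their states lie in $C_e$. It appears in no training label, because $x_e$ lies outside the patches. Flipping it flips the test label. The learner therefore errs with conditional probability $1/2$, and some fixed $w$ gives expected risk at least $\theta/2$.

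*2. VC dimension.* Suppose $2K+3$ points are shattered. Some $h_w$ equals one on all of them, so they form a set $\iota_w(U)$. For $v\in U$, choose $w^v$ such that $h_{w^v}$ vanishes at $\iota_w(v)$ and equals one at the other points. Let $\Delta_v=\{e:w^v_e\ne w_e\}$, which is nonempty. For $u\in U\setminus\{v\}$ we must have $\iota_{w^v}(u)=\iota_w(u)$. Hence
$$U\setminus\{v\}\subseteq C_e\qquad\text{for all }e\in\Delta_v. \tag{A.4}$$
So $K$ patches cover at least $2K+1$ points of $U$, and one patch contains three. Name them $v_1,v_2,v_3$, so that every patch containing $v_1$ and $v_3$ contains $v_2$.

Take any $e\in\Delta_{v_2}$. By eq. (A.4), $v_1,v_3\in C_e$. They share a patch, so by separation they lie in the same part of $e$. That part is a patch, and so it contains $v_2$. Thus $v_2\in C_e$ and $v_2\ne x_e$ for every $e\in\Delta_{v_2}$. It follows that $\iota_{w^{v_2}}(v_2)=\iota_w(v_2)$, and that $h_{w^{v_2}}$ and $h_w$ agree at this point. This is a contradiction. ∎

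**Lemma A.4.** *Fix $n\ge2$ and $K$. For every large prime $q$, there is a chain on $q^{12n}$ states with uniform stationary distribution, $\alpha(k)\le q^{-1/4}$ for all $k$, and $\alpha(k)=0$ for $k\ge12n$. It has a family of patches of size $n$ with the betweenness property, for which $\theta\to1$ as $q\to\infty$.*

*Proof.* Put $L=12n$ and $V=\mathbb F_q[z]/(z^L)$. We first choose a map $\varphi:\mathbb F_q\to V$ with two properties:

(a) $|q^{-1}\sum_u\chi(\varphi(u))|\le q^{-1/4}$ for every nontrivial additive character $\chi$ of $V$;

(b) the map $(c_i,u_i)_{i=0}^{n-1}\mapsto\sum_iz^i(c_i+\varphi(u_i))$ is injective on $\mathbb F_q^{2n}$.

Choose the values of $\varphi$ independently and uniformly, as for a random Cayley graph (Alon and Roichman, 1994). By Hoeffding's inequality, (a) fails with probability at most $4q^Le^{-\sqrt q/4}$.

For (b), fix distinct sequences $(u_i)$ and $(u_i')$. In the sum $\sum_iz^i(\varphi(u_i)-\varphi(u_i'))$, some value $\varphi(u)$ has a nonzero coefficient of degree below $n$. The corresponding term is uniform on a subgroup of size at least $q^{L-n}$, independently of the other terms. The sum therefore has degree below $n$ with probability at most $q^{2n-L}$. Equal sequences $(u_i)$ give no collisions, so (b) fails with probability at most $q^{4n-L}$. Hence $\varphi$ exists for large $q$. By padding, (b) also holds for shorter sequences.

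*1. Mixing.* The chain moves from $v$ to $zv+c+\varphi(u)$, with $(c,u)$ uniform on $\mathbb F_q^2$. The step $v\mapsto zv+c$ preserves the uniform distribution, so its operator is an $L^2$ contraction. By (a), adding $\varphi(u)$ has norm at most $q^{-1/4}$ on mean-zero functions. F3 gives $\alpha(k)\le q^{-1/4}$. After $L$ steps, the variables $c$ have randomized every coefficient, so $\alpha(k)=0$ for $k\ge L$.

*2. Patches.* A *walk* is a sequence of possible transitions. Call $v$ *regular* if no two walks from $v$ with different lengths in $\{0,\dots,2n\}$ have the same endpoint. If this fails for lengths $k<l$, then $(z^k-z^l)v$ lies in a fixed set of size at most $q^{8n}$. Multiplication by $z^k(1-z^{l-k})$ has a kernel of size $q^k\le q^{2n}$. So at most $(2n+1)^2q^{10n}=o(|V|)$ states are irregular.

The patches are the sets of states of walks consisting of $n$ regular states. Such a walk does not repeat a state. Suppose $v_1,v_2,v_3$ occur in this order on one such walk, and a second one contains $v_1$ and $v_3$. If $v_3$ came first on the second walk, there would be a closed walk from $v_1$ of positive length at most $2n$, contrary to regularity. So both walks lead from $v_1$ to $v_3$. The two segments have equal length by regularity, and they coincide by (b). Hence the second walk contains $v_2$.

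*3. Separation.* With probability $1-o(1)$, all $Kn$ observed states are regular, so each trajectory is a patch. Each state has at most $q^2$ successors and $q^2$ predecessors. Thus at most $(2q^2+1)^{3n}=o(|V|)$ states lie within undirected distance $3n$ of a given state. With probability $1-o(1)$, the $K$ initial states and $v_0$ are at pairwise distances greater than $3n$, which implies separation. ∎

**Proof of Theorem 4.1.** Apply Lemma A.3 to the chains of Lemma A.4, for every $n\ge2$ and all large primes $q$. Place the resulting classes on disjoint domains, extend each classifier by zero, and let $\mathcal H$ be their union. Any shattered set lies in one of these domains. The VC argument in Lemma A.3 uses only patterns that contain a one, so it applies unchanged to $\mathcal H$.

Given $a$, $n\ge2$ and $\eta$, choose $q$ so large that $q^{-1/4}\le a(12n)$ and $\theta\ge1-2\eta$. The labels are functions of the states, so **A3** holds, and Lemma A.3 gives the bound. The case $n=1$ follows by discarding data. ∎

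**Proof of Theorem 4.2.** Use the chain of Lemma A.4 with $Y\equiv1$. Take the indicators of unions of $s$ pairwise separated patches. If such a union contains $2s+1$ given points, then three of them lie in one patch. By separation and betweenness, no such union omits only the middle one. This family therefore has VC dimension at most $2s$. Add the indicator of a fixed set $W$ with $|W|=\lfloor s|V|/(2K)\rfloor$. The dimension is now at most $2s+1\le d$.

As $q\to\infty$, with probability $1-o(1)$ some union contains the first $s$ trajectories, and so has pooled accuracy at least $s/K$. By Markov's inequality, $\mathbf 1_W$ has pooled accuracy below $s/K$ with probability at least $1/2$. When both events occur, every pooled ERM selects a union of patches, whose population accuracy is at most $sn/|V|$. The expected excess risk is at least $s/(4K)-o(1)$. ∎

**Lemma A.5.** *Consider a graph with vertex set $V$ and girth greater than $6\rho+1$, where $\rho$ is an integer, and a function $r:V\to[0,\rho]$. The sets $B(o)=\{v:\mathrm{dist}(o,v)\le r(v)\}$, $o\in V$, have the betweenness property.*

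*Proof.* Take three points of $B(o)$. The ball of radius $3\rho$ about $o$ induces a tree. Write $\ell$ for its metric. If $B(o')$ contains one of the points, then the ball of radius $\rho$ about $o'$ lies in this tree, so membership in $B(o')$ can be decided using $\ell$.

Name the points so that $\ell(v_1,v_3)-r(v_1)-r(v_3)$ is largest among the three pairs. Tree metrics satisfy the four-point inequality
$$\ell(o',v_2)+\ell(v_1,v_3)\le\max\{\ell(o',v_1)+\ell(v_2,v_3),\ \ell(o',v_3)+\ell(v_1,v_2)\}.$$
Subtracting $r(v_1)+r(v_2)+r(v_3)$ from both sides shows that
$$\ell(o',v_2)-r(v_2)\le\max_{i\in\{1,3\}}[\ell(o',v_i)-r(v_i)].$$
So $v_1,v_3\in B(o')$ implies $v_2\in B(o')$. ∎

**Proof of Theorem 4.3.**

*1. The class.* Define $\rho_0=0$ and, for $t\ge1$,
$$\rho_t=n+2\rho_{t-1}Q_1\cdots Q_{t-1},\qquad Q_t=2\cdot5^{2\rho_t}.$$
Build a rooted tree with $K$ levels, numbering its nodes $1,2,\dots$ in depth-first preorder. A node numbered $t$ above the last level receives $Q_t$ children. By induction on the height, the tree is finite. Let $T$ be its number of nodes, and take a graph from F4 with girth greater than $6\rho_T+1$.

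For each $t\le T$, greedily choose a colouring $\kappa_t:V\to[Q_t]$ that gives different colours to distinct vertices within distance $2\rho_t$. Let $\xi_t(v)$ be the lexicographic rank of $(\kappa_1(v),\dots,\kappa_{t-1}(v))$ in $[Q_1]\times\dots\times[Q_{t-1}]$, counted from zero. Put
$$B_t(o)=\{v:\mathrm{dist}(o,v)\le n+2\rho_{t-1}\xi_t(v)\}.$$
This set lies between the balls of radii $n$ and $\rho_t$ about $o$.

For $\mathbf o=(o_1,\dots,o_K)\in V^K$, let $t_1=1$, and let $t_{j+1}$ be the child of $t_j$ with index $\kappa_{t_j}(o_j)$. On the domain $V\times[K]$, define
$$h_{\mathbf o}(v,j)=\mathbf 1\{v\in B_{t_j}(o_j)\}.$$

*2. Pairs.* Consider a shattered set, and two of its points in the same layer $V\times\{j\}$. Some $B_t(o)$ contains both, so there is a least $\sigma\le T$ such that their distance is at most $2\rho_\sigma$. Call $\sigma$ the *scale* of the pair. The colouring $\kappa_\sigma$ distinguishes the two vertices. We can therefore name them $v,v'$ so that $\xi_t(v)<\xi_t(v')$ for all $t>\sigma$. For such $t$, the triangle inequality shows that $v\in B_t(o)$ implies $v'\in B_t(o)$.

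Say that $h_{\mathbf o}$ *joins* the pair if it equals one at both points. Say that it *splits* the pair if it equals one at $v$ and zero at $v'$. We have shown that
$$\text{joining requires }t_j\ge\sigma,\qquad\text{splitting requires }t_j\le\sigma. \tag{A.5}$$

*3. Each layer contains at most four of the shattered points.* Suppose layer $j$ contains five. Take a pair of least scale $\sigma$ among them. By eq. (A.5), a classifier that splits this pair and equals one at any of the other three points has $t_j=\sigma$. So the sets $B_\sigma(o)$ realize every nonempty subset of those three points. This contradicts Lemma A.5.

*4. At most two layers contain more than one of the shattered points.* Suppose layers $i<j<k$ each contain a pair, and let $\sigma_j,\sigma_k$ be the scales of the last two. Take any classifier that joins pair $j$ and splits pair $k$. Take another, with nodes $t'_1,\dots,t'_K$, that splits pair $j$ and joins pair $k$. By eq. (A.5),
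$$t'_j\le\sigma_j\le t_j,\qquad t_k\le\sigma_k\le t'_k.$$
In preorder, $t'_j<t_j$ would imply $t'_k<t_k$. Hence $t_j=t'_j=\sigma_j$.

All classifiers that join pair $j$ and split pair $k$ therefore share the node $t_j$. They consequently share its ancestors $t_i$ and $t_{i+1}$, and so the colour $\kappa_{t_i}(o_i)$. If two sets $B_{t_i}(o_i)$ with centres of this colour intersect, their centres coincide. These classifiers thus cannot include both one that joins pair $i$ and one that splits it. This contradicts shattering.

Steps 3 and 4 bound the VC dimension by $K+6$. Add the indicator of a fixed set $W\subseteq V\times[K]$ with $|W|=\lfloor|V|/4\rfloor$. The dimension is now at most $K+7$.

*5. The data.* Let $X_i=(V_i,J_i)$, where $V_i$ is the stationary simple random walk and the $J_i$ are uniform on $[K]$, independent of each other and of the walk. Let $Y\equiv1$. This chain is reversible and has $\alpha(k)\le(3/4)^k$.

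Let $o_j$ be the first vertex of trajectory $j$. On that trajectory, $h_{\mathbf o}$ is correct whenever $J_i=j$. With probability tending to one as $n\to\infty$, its accuracy exceeds $1/(2K)$ on every fold. By Markov's inequality, $\mathbf 1_W$ has accuracy at most $1/(2K)$ on the first fold with probability at least $1/2$. When both events occur, the worst-fold minimizer is not $\mathbf 1_W$, so its population accuracy is at most $2\cdot5^{\rho_T}/|V|$. Taking $n$ large and then $|V|$ large gives expected excess risk at least $1/(8K)-o(1)$. ∎

**Proof of Theorem 5.1.** Take a graph from F4 with $m$ vertices and girth $g$, and put $\rho=\lfloor g/10\rfloor$. For large $m$, we have $\rho\ge8c\log m$ with an absolute constant $c>0$. Let the patches be the balls of radius $\rho$. They have the betweenness property by Lemma A.5.

Let the chain take a random walk step with probability $4\gamma$, and stay in place otherwise. It is reversible, and its norm on mean-zero functions is at most $1-\gamma$. If $n\le\rho/(8\gamma)$, a trajectory makes at most $\rho/2$ moves on average. By Chernoff's inequality, it stays in the patch centred at its initial state with probability at least $1-e^{-\rho/6}$.

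The girth gives $m\ge5^{5\rho-1}$. Two independent uniform vertices are therefore within distance $4\rho$ with probability at most $10\cdot5^{-\rho}$. If the initial states and the test state are at pairwise distances greater than $4\rho$, the required sets are separated. Hence
$$\theta\ge1-Ke^{-\rho/6}-5K(K+1)5^{-\rho},$$
which exceeds $1-2\eta$ for large $m$. Lemma A.3 completes the proof. ∎
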